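\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{Stability and global control of a confined 1D Bose gas with time dependent delta interactions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $N\geq3$ bosons in a 1D box, interacting through delta potentials (the Lieb--Liniger gas), is studied with the real coupling constant as the only control. The dynamics preserves two parity sectors, one of which splits further when $N=4$. We prove that every unitary operator preserving these sectors can be realized exactly, in $L^{2}$, on any finite family of states. For a box of fixed length, the minimal time for this property is of order $1/(N^{2}\log N)$. The controls are piecewise constant, with no restriction on their sign or size, and their jumps may accumulate at the final time. If the time is left free, any two distinct values of the coupling suffice for approximate controllability.
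\end{abstract}

\section{Introduction}

We study $N$ identical bosons which move in an interval and interact through a delta potential of strength $\alpha(t)$. For constant $\alpha$ this is the integrable model of Lieb and Liniger \cite{LiLi}, solved in a box by Gaudin \cite{Gau}. It describes atoms in a narrow waveguide, where the strength of the interaction is a tunable parameter \cite{Ols}. We ask which transformations of the $N$-body wavefunction can be produced by this single real function, and how much time they require.

The evolution generated by a time dependent point interaction reduces to an integral equation for an auxiliary variable, the charge (e.g. in \cite{AdTe}, \cite{HMN}). Mantile \cite{Man} developed this approach for one particle in a box with a delta potential at its centre, proposed the strength as a control, and studied the linearized problem at the even steady states. In that model the interaction has rank one. For the gas, the charge is a function on the union of the collision hyperplanes, while the control is still a scalar.

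Exact controllability on the unit sphere of $L^{2}$ is impossible for bounded control operators and integrable controls \cite{BMS}. For one particle in dimension one, local exact results hold in smaller spaces \cite{BeLa}, \cite{BoDu}, and finitely many states can be controlled globally in large time \cite{MoNe}. Small time global exact results have recently been obtained on the circle, with five control potentials, in \cite{BDR} and \cite{Ner}. In higher dimension, approximate controllability is known in small time for particular potentials (e.g. in \cite{BePo}), and in large time under non-resonance conditions \cite{BCCS}. Two works are closest to our problem. Balmaseda, Lonigro and P\'{e}rez-Pardo \cite{BLP} extend the non-resonance criterion to form perturbations, and deduce the approximate controllability in large time of the even states of Mantile's model. Lonigro \cite{Lon} characterizes approximate controllability for a drift with compact resolvent and controls given by rank one projections, and shows that it fails in small time. We know of no earlier controllability theorem for the Lieb--Liniger gas driven by its coupling.

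Our main result is Theorem \ref{Th}. For $N\geq3$, the only obstruction to exact simultaneous controllability in $L^{2}$ is a finite symmetry group. The minimal time is of order $1/(N^{2}\log N)$ in a box of length $\pi$; by scaling, it is of order $1/\log N$ at fixed density. These statements concern controls of arbitrary sign and size, possibly singular at the final time. We give no bound on the controls, or on the energy of the controlled state.

In Section \ref{Sec_model}, following \cite{Gau} and \cite{GuSu}, the gas is described by a root system. The mechanism of control is developed in Section \ref{Sec_dyn}. An oscillating coupling changes the relative momentum of a pair of particles. When this momentum is large, the transition is isolated in frequency and can be driven in a very short time. A fast pair can then accelerate the other particles, one simple root after another, until all the relative momenta are large and identify the state up to symmetry. We use such states as a reservoir, with which every Fourier component of the charge can be prescribed separately. The bilinear problem is thus reduced to a linear one with a convex constraint (Theorem \ref{Th_relax}), which is solved in Section \ref{Sec_control}.

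Several tools are borrowed. Resonant averaging is standard in quantum control, averaging over a group of fast pulses is the principle of dynamical decoupling \cite{VKL}, and our use of random pulses is close to \cite{Cam}. The linear problem is treated with classical forms of the uncertainty principle \cite{AmBe}, \cite{HaJo}. Gaussian approximate solutions were used to bound control times from below in \cite{BCT}.

\section{\label{Sec_model}The Model}

Let $\cH_{N}$ be the space of symmetric functions in $L^{2}((0,\pi)^{N})$. For $\alpha\in\R$, the Hamiltonian
\begin{equation}
H_{\alpha}=-\Delta+2\pi\alpha\sum_{i<j}\delta(x_{i}-x_{j}) \label{LL}
\end{equation}
is defined by its quadratic form on $\cH_{N}\cap H_{0}^{1}((0,\pi)^{N})$. The factor $2\pi$ simplifies the Fourier formulas below. For a real step function $\alpha(t)$, the propagator $U_{\alpha}(t,s)$ of
\begin{equation}
i\partial_{t}\psi=H_{\alpha(t)}\psi \label{Sch}
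\end{equation}
is a finite product of unitary groups. A control on $[0,T)$ is \emph{admissible} if it is a real step function on $[0,t]$ for every $t<T$.

We use some standard facts on root systems (see \cite{Bou}, Chapter VI). Let $R\subset\R^{r}$, $r\geq2$, be an irreducible root system of rank $r$ with $|\beta|^{2}=2$ for all $\beta\in R$. Then $\beta\cdot\beta'\in\{0,\pm1\}$ unless $\beta'=\pm\beta$. Denote by $R^{+}$ the positive roots, by $\beta_{1},\dots,\beta_{r}$ the simple roots, by $Q$ the lattice they generate and by $P\supset Q$ its dual lattice. Let $W$ be the group generated by the reflections $w_{\beta}$, and $G$ the group of all linear maps permuting $R$. The elements of $G$ are orthogonal. The group $W$ is normal in $G$, is transitive on $R$, and acts trivially on $P/Q$. The simplex
\[
\Omega=\{x\in\R^{r}:\ 0<\beta\cdot x<2\pi\ \text{ for all }\beta\in R^{+}\}
\]
is a fundamental domain for $2\pi Q\rtimes W$. Its isometry group $\cG\simeq(2\pi P\rtimes G)/(2\pi Q\rtimes W)$ is the automorphism group of the extended Dynkin diagram. We also write $H_{\alpha}$ for the Robin Laplacian in $L^{2}(\Omega)$ with form
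\begin{equation}
\int_{\Omega}|\nabla\psi|^{2}+\frac{\pi\alpha}{\sqrt{2}}\int_{\partial\Omega}|\psi|^{2},\qquad\psi\in H^{1}(\Omega). \label{Robin}
\end{equation}
It has compact resolvent and commutes with $\cG$.

Extension by reflections identifies $L^{2}(\Omega)$ with the $W$-invariant functions on the torus $\R^{r}/2\pi Q$. The boundary term becomes the potential $\alpha\sum_{\beta\in R^{+}}\sum_{m\in\Z}e^{im\beta\cdot x}$. Let $\cL$ be the set of \emph{lines} $\lambda=n+\Z\beta$, with $n\in P$, $\beta\in R^{+}$. In terms of the Fourier coefficients $f\in\ell^{2}(P)$, the form (\ref{Robin}) is
\begin{equation}
\sum_{n\in P}|n|^{2}|f_{n}|^{2}+\alpha\Vert\gamma f\Vert_{\ell^{2}(\cL)}^{2},\qquad(\gamma f)_{\lambda}=\sum_{n\in\lambda}f_{n}. \label{Fourier}
\end{equation}
This defines $H_{\alpha}$ on the whole of $\ell^{2}(P)$, with the space $H^{1}$ of the torus as form domain. Let $\Gamma$ be the finite group generated by $G$ and by the multiplications by the characters of $P/Q$, which represent the translations by $2\pi P$. Each line lies in one class modulo $Q$, so $\Gamma$ also acts on $\ell^{2}(\cL)$. The map $\gamma$ intertwines the two actions, and $\Gamma/W=\cG$.

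\begin{proposition}
\label{Prop_sectors}Let $N\geq3$ and $R=D_{N}=\{\pm e_{i}\pm e_{j}:i\neq j\}$. The operator (\ref{LL}) is unitarily equivalent to the restriction of the operator (\ref{Robin}) to the functions which are odd under $x_{1}\rightarrow-x_{1}$ and under $x_{N}\rightarrow2\pi-x_{N}$. Call \emph{sectors} the nonzero intersections of this space with the isotypic components of $\cG$.

For $N\neq4$, the sectors are the even and the odd subspace of the reflection $(x_{j})\rightarrow(\pi-x_{j})$. For $N=4$, the even subspace is the sum of two sectors, and the odd one is a sector. Every unitary operator on $\cH_{N}$ preserving each sector extends to a unitary operator on $L^{2}(\Omega)$ commuting with $\cG$.
\end{proposition}

\begin{proof}
Restrict to $0<x_{1}<\dots<x_{N}<\pi$ and extend oddly across $x_{1}=0$ and $x_{N}=\pi$. After normalization, one obtains the form (\ref{Robin}) on
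\[
\Omega=\{|x_{1}|<x_{2}<\dots<x_{N-1}<\pi-|\pi-x_{N}|\}.
\]
The two reflections and the map $\varpi:(x_{j})\rightarrow(\pi-x_{N+1-j})$ generate a group of order $8$. For $N\neq4$ this is all of $\cG$ (recall that $D_{3}=A_{3}$), and $\cH_{N}$ is the sum of the isotypic components of two characters, distinguished by $\varpi=\pm1$.

For $N=4$ one has $\cG=S_{4}$, by the triality of $D_{4}$. The two reflections are $(12)$ and $(34)$, and $\varpi=(13)(24)$. The representation induced by the sign character of $S_{2}\times S_{2}$ is the sum of three irreducible ones, of dimensions $1$, $2$ and $3$. By Frobenius reciprocity, these are the only ones containing a nonzero vector odd under both reflections, and this vector is unique up to a factor. On it, $\varpi$ equals $+1$, $+1$ and $-1$ respectively.

In all cases, a sector has the form $\mathcal{M}\otimes v$ inside an isotypic component $\mathcal{M}\otimes E$, with $E$ irreducible. A unitary $V$ on $\mathcal{M}$ extends as $V\otimes1$. On the other components we take the identity.
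\end{proof}

\begin{remark}
For $N=2$ the root system is reducible. In the variables $x_{2}\pm x_{1}$ the unfolded domain is a square, and the propagator is a tensor product. It preserves the Schmidt coefficients of the state, so that even approximate controllability fails in both parity subspaces.
\end{remark}

The propagators preserve each sector. Our result shows that this is the only constraint.

\begin{theorem}
\label{Th}There exist absolute constants $0<c<C$ such that, for every $N\geq3$, the following statements hold.\medskip\newline
$1)$ Let $T\geq C/(N^{2}\log N)$, let $V$ be a unitary operator on $\cH_{N}$ preserving each sector, and let $\psi_{1},\dots,\psi_{m}\in\cH_{N}$. There is an admissible control on $[0,T)$ such that
\[
\lim_{t\uparrow T}\Vert U_{\alpha}(t,0)\psi_{j}-V\psi_{j}\Vert_{L^{2}}=0,\qquad j=1,\dots,m.
\]
$2)$ Each sector contains a unit vector $\psi$ such that $\Vert U_{\alpha}(t,0)\psi-e^{-itH_{0}}\psi\Vert_{L^{2}}\leq1/10$ for all real step functions $\alpha$ and all $0\leq t\leq c/(N^{2}\log N)$.\medskip\newline
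$3)$ For any real numbers $\alpha_{1}\neq\alpha_{2}$, the finite products of the operators $e^{-itH_{\alpha_{1}}}$ and $e^{-itH_{\alpha_{2}}}$, $t\geq0$, are strongly dense in the group of unitary operators preserving each sector.
\end{theorem}

Point $2)$ is Proposition \ref{Prop_stab}. Points $1)$ and $3)$ follow from Theorem \ref{Th_global} and Corollary \ref{Cor_two}, by means of Proposition \ref{Prop_sectors}.

\emph{Notation:} Scalar products are antilinear in the first argument, and $\delta_{n}$ denotes the canonical basis of a sequence space. Step functions are real valued. The constants implied by $\lesssim$ may depend on $R$, unless they are said to be absolute.

\section{\label{Sec_dyn}The controlled dynamics}

Here $R$ is any root system as above. We first estimate the propagator on a short interval. This estimate is used to construct the fast transitions and the coupling with the reservoir, and then to describe the attainable states.

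\subsection{The charge equation}

For $I=[t_{1},t_{2}]$ set
\[
S_{\alpha}(I)=e^{it_{2}H_{0}}U_{\alpha}(t_{2},t_{1})e^{-it_{1}H_{0}},\qquad(\cO f)(t)=\gamma e^{-itH_{0}}f,\quad t\in I.
\]
We measure $\cO f$ in $L^{2}(I;\ell^{2}(\cL))$. Since $\gamma$ is bounded on $\ell^{1}(P)$ and on $H^{1}$,
\begin{equation}
\Vert\cO f\Vert\lesssim|I|^{1/2}\min\{\Vert f\Vert_{\ell^{1}},\Vert f\Vert_{H^{1}}\}. \label{O_smooth}
\end{equation}

\begin{lemma}
\label{Lem_charge}Let $|I|=\tau\leq1$. Then $\cO$ is bounded on $\ell^{2}(P)$, with $\Vert\cO\Vert\lesssim\tau^{1/4}$. If $\alpha$ is a step function and $\tau\Vert\alpha\Vert_{\infty}^{2}$ is small enough, then
\begin{equation}
\Vert S_{\alpha}(I)f-f+i\cO^{\ast}\alpha\cO f\Vert\lesssim\Vert\alpha\Vert_{\infty}^{2}\,\tau^{3/4}\Vert\cO f\Vert. \label{one_step}
\end{equation}
\end{lemma}

\begin{proof}
On a line $\lambda$ of direction $\beta$, the map $n\rightarrow\beta\cdot n\in\Z$ is injective and
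\begin{equation}
|n|^{2}=E_{\lambda}+\tfrac{1}{2}(\beta\cdot n)^{2}, \label{energy}
\end{equation}
with $E_{\lambda}$ independent of $n$. Using $|\sigma^{2}-\sigma_{0}^{2}|\geq(|\sigma|-|\sigma_{0}|)^{2}$, we get
\begin{equation}
\sup_{E\in\R}\sum_{n\in\lambda}\frac{1}{|\tau^{-1}+i(|n|^{2}-E)|}\lesssim\sup_{\sigma_{0}\in\R}\sum_{\sigma\in\Z}\frac{1}{\tau^{-1}+(\sigma-\sigma_{0})^{2}}\lesssim\tau^{1/2}. \label{sum}
\end{equation}
For a finite set $\Sigma\subset P$, put $\gamma_{\Sigma}=\gamma1_{\Sigma}$, $\cO_{\Sigma}=\cO1_{\Sigma}$ and
\[
\cK_{\Sigma}q(t)=\int_{t_{1}}^{t}\gamma_{\Sigma}e^{-i(t-s)H_{0}}\gamma_{\Sigma}^{\ast}q(s)\,ds.
\]
The operator $e^{-t/\tau}\cK_{\Sigma}e^{t/\tau}$ is the restriction to $I$ of a convolution in time. Its Fourier multiplier is the matrix with entries $\sum_{n\in\lambda\cap\lambda'\cap\Sigma}(\tau^{-1}+i(|n|^{2}-E))^{-1}$. Each point lies on $|R^{+}|$ lines, so (\ref{sum}) and Schur's test give $\Vert\cK_{\Sigma}\Vert\lesssim\tau^{1/2}$, uniformly in $\Sigma$. The first claim follows from $\cO_{\Sigma}\cO_{\Sigma}^{\ast}=\cK_{\Sigma}+\cK_{\Sigma}^{\ast}$.

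By density, it is enough to prove (\ref{one_step}) for $f\in H^{1}$. Then $\psi(t)=U_{\alpha}(t,t_{1})e^{-it_{1}H_{0}}f$ is continuous in $H^{1}$ and solves $i\partial_{t}\psi=H_{0}\psi-\gamma^{\ast}q$, with the charge $q=-\alpha\gamma\psi$. Duhamel's formula gives
\begin{equation}
S_{\alpha}(I)f=f+i\cO^{\ast}q,\qquad q=-\alpha\Big(\cO f+i\lim_{\Sigma\uparrow P}\cK_{\Sigma}q\Big). \label{charge}
\end{equation}
Under the smallness assumption, the second equation yields $\Vert q\Vert\leq2\Vert\alpha\Vert_{\infty}\Vert\cO f\Vert$, and then $\Vert q+\alpha\cO f\Vert\lesssim\Vert\alpha\Vert_{\infty}^{2}\tau^{1/2}\Vert\cO f\Vert$. Insert this in the first equation.
\end{proof}

\subsection{Resonant controls}

Large momenta will be treated as indeterminates $M_{1},\dots,M_{r+1}$. Set
\[
\Lambda=\Z\oplus M_{1}\Z\oplus\dots\oplus M_{r+1}\Z,\qquad\PP=P\oplus M_{1}Q\oplus\dots\oplus M_{r+1}Q.
\]
Then $\beta\cdot n\in\Lambda$ for $n\in\PP$ and $\beta\in R$. The class of $n$ is, by definition, that of its constant term in $P/Q$. In this way $\Gamma$ acts on $\ell^{2}(\PP)\supset\ell^{2}(P)$.

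We need the following case of Hilbert's irreducibility theorem (\cite{Lang}, Chapter 9, applied to the polynomials $Y^{2}-p$): given finitely many $p\in\Z[M_{1},\dots,M_{r+1}]$, none of which is a square in this ring, there is an integer point at which none of their values is a perfect square. Enumerating the polynomials, we fix a sequence $\mu^{k}\in\Z^{r+1}$ such that
\begin{equation}
p\text{ is not a square}\quad\Longrightarrow\quad p(\mu^{k})\text{ is not a perfect square for all large }k. \label{generic}
\end{equation}
Applied to $2p^{2}$, this also shows that $p(\mu^{k})\neq0$ for large $k$ if $p\neq0$. Hence there are finite sets $\PP_{k}\uparrow\PP$ such that $n\rightarrow n(\mu^{k})\in P$ is injective on $\PP_{k}$. Define $J_{k}\delta_{n}=\delta_{n(\mu^{k})}$ for $n\in\PP_{k}$, and $J_{k}\delta_{n}=0$ otherwise. These maps are contractions for the $\ell^{1}$ and $\ell^{2}$ norms, and $\Vert J_{k}f\Vert\rightarrow\Vert f\Vert$. Moreover, $J_{k}f\rightarrow f$ for $f\in\ell^{2}(P)$, while $J_{k}f\rightarrow0$ weakly for $f\perp\ell^{2}(P)$.

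Fix a finite dimensional Hilbert space $F$. A family of states is a linear map $\Phi:F\rightarrow\ell^{2}(\PP)$. We write $\Vert\Phi\Vert$ for its operator norm, $|\Phi|$ for its Hilbert--Schmidt norm, and $|\Phi|_{1}$ for the sum of the $\ell^{1}$ norms of the images of a fixed orthonormal basis. Let $\mathcal{C}(I)$ be the convex hull of the operators $S_{\alpha}(I)$, over all step functions, and
\begin{equation}
d_{I}(\Phi,\Phi')=\limsup_{k\rightarrow\infty}\ \inf_{S\in\mathcal{C}(I)}|SJ_{k}\Phi-J_{k}\Phi'|. \label{d}
\end{equation}
This function is $1$-Lipschitz in each argument and convex in $\Phi'$. If $I'$ begins where $I$ ends, then $\mathcal{C}(I')\mathcal{C}(I)\subset\mathcal{C}(I\cup I')$, whence
\begin{equation}
d_{I\cup I'}(\Phi,\Phi'')\leq d_{I}(\Phi,\Phi')+d_{I'}(\Phi',\Phi''). \label{triangle}
\end{equation}
The convex combinations will be removed by the following remark. If $S=\sum p_{i}S_{i}$ is a convex combination of unitary operators on a Hilbert space, then
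\begin{equation}
\min_{i}\Vert S_{i}x-y\Vert^{2}\leq\sum p_{i}\Vert S_{i}x-y\Vert^{2}\leq\Vert x\Vert^{2}-\Vert y\Vert^{2}+2\Vert y\Vert\,\Vert Sx-y\Vert. \label{extreme}
\end{equation}

For $s,s'\in\Lambda$ with $s'-s\in2\Lambda$, define
\begin{equation}
X_{s',s}\,\delta_{n}=\sum_{\substack{\beta\in R^{+}\\\beta\cdot n=\pm s}}\ \sum_{\substack{n'\in n+\Lambda\beta\\\beta\cdot n'=\pm s'}}\delta_{n'}. \label{X}
\end{equation}
The inner sum has two terms, exchanged by $w_{\beta}$, or one term if $s'=0$. These operators commute with $\Gamma$, have norm at most $2|R^{+}|$ in $\ell^{1}$ and in $\ell^{2}$, and satisfy $X_{s',s}^{\ast}=X_{s,s'}$. We call $(s',s)$ a \emph{fast pair} if $s$ is not constant and, for some $j$, both $s$ and $s'-2M_{j}$ involve only $M_{1},\dots,M_{j-1}$. For $K\in2M_{1}+\Z$, we also set
\begin{equation}
A_{K}(I)=\sum_{\substack{\sigma\in\Z,\ \sigma\geq0\\K-\sigma\in2\Lambda}}\Big(\int_{I}e^{-i\sigma^{2}t/2}dt\Big)X_{K,\sigma}. \label{A}
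\end{equation}
The series converges in norm, and its sum depends continuously on the endpoints of $I$.

\begin{lemma}
\label{Lem_pulse}Let $A$ be either $|I|X_{s',s}$ for a fast pair, or $A_{K}(I)$. If $u\in\mathbb{C}$, $|I|\leq1$ and $|u|^{2}|I|$ is small enough, then
\[
d_{I}\big(\Phi,\Phi-i(uA+\bar{u}A^{\ast})\Phi\big)\lesssim|u|^{2}|I|^{5/4}|\Phi|_{1}.
\]
\end{lemma}

\begin{proof}
In the second case put $j=1$, $s'=K$, $s=0$. Let $\omega_{k}$ be the value of $(s'^{2}-s^{2})/2$ at $\mu^{k}$, and $\alpha_{k}(t)=ue^{-i\omega_{k}t}+\bar{u}e^{i\omega_{k}t}$. Apply (\ref{O_smooth}) and (\ref{one_step}) to step functions uniformly within $|u|/k$ of $\alpha_{k}$. Since the operators $\cO^{\ast}\alpha_{k}\cO$ are uniformly bounded, it remains to show that, for each $n\in\PP$,
\begin{equation}
\cO^{\ast}\alpha_{k}\cO J_{k}\delta_{n}-J_{k}(uA+\bar{u}A^{\ast})\delta_{n}\rightarrow0. \label{rwa}
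\end{equation}
The first vector is a sum over the lines through $n(\mu^{k})$. Fix the direction $\beta$, put $\sigma=\beta\cdot n$, and consider the term $ue^{-i\omega_{k}t}$. By (\ref{energy}), its contribution at the point $n'$ of the line with $\beta\cdot n'=\sigma'$ is
\[
u\int_{I}e^{imt/2}dt,\qquad m=\sigma'^{2}-\sigma(\mu^{k})^{2}-2\omega_{k}\in\Z.
\]
Each value of $m$ occurs at most twice. The points with $|m|>m_{0}$ therefore contribute $O(m_{0}^{-1/2})$ in $\ell^{2}$, uniformly in $k$. If $|m|\leq m_{0}$ and $k$ is large, (\ref{generic}) shows that $\sigma^{2}+s'^{2}-s^{2}+m$ is a square. Then $\sigma'$ is the value at $\mu^{k}$ of an element of $\Lambda$, again denoted by $\sigma'$, and
\begin{equation}
(\sigma'-\sigma)(\sigma'+\sigma)=s'^{2}-s^{2}+m \label{resonance}
\end{equation}
is an identity of polynomials.

The right hand side is nonzero and involves only $M_{1},\dots,M_{j}$. Hence so do both factors, and so do $\sigma$ and $\sigma'$. Their coefficients $l,l'\in\Z$ of $M_{j}$ satisfy $l'^{2}-l^{2}=4$, which forces $l=0$, $l'=\pm2$. The terms linear in $M_{j}$ then give $\sigma'=\pm s'$, and we are left with $\sigma^{2}=s^{2}-m$. For a fast pair, $s$ is not constant, so $m=0$ and $\sigma=\pm s$. In the second case, $\sigma$ is an integer and $m=-\sigma^{2}$; the point $n'$ exists precisely when $K-\sigma\in2\Lambda$.

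We have found exactly the terms of $uA\delta_{n}$, with (\ref{A}) truncated to $\sigma^{2}\leq m_{0}$. The term $\bar{u}e^{i\omega_{k}t}$ gives $\bar{u}A^{\ast}\delta_{n}$ in the same way, with $\sigma$ and $\sigma'$ exchanged in (\ref{resonance}). Letting $k\rightarrow\infty$ and then $m_{0}\rightarrow\infty$ proves (\ref{rwa}).
\end{proof}

Let $\PP'\subset\PP$ be the set of points not involving $M_{r+1}$, and $\HH$ the space of $W$-invariant vectors in $\ell^{2}(\PP')$. Let $\mathcal{S}$ be the set of nonconstant elements of $\Lambda$ not involving $M_{r+1}$, taken up to sign. For $n\in\PP'$ and $\theta\in(\R/2\pi\Z)^{\mathcal{S}}$, define
\[
\nu_{s}(n)=\#\{\beta\in R^{+}:\beta\cdot n=\pm s\},\qquad\nu(n)=(\nu_{s}(n))_{s\in\mathcal{S}},\qquad D_{\theta}\delta_{n}=e^{i\theta\cdot\nu(n)}\delta_{n}.
\]
A unitary operator $Y$ on $\ell^{2}(\PP)$, or on $\HH$, is called \emph{instantaneous} if $d_{I}(\Phi,Y\Phi)=0$ for every interval $I$ of positive length and every $\Phi$ with values in that space. Products and unitary strong limits of such operators are instantaneous.

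\begin{corollary}
\label{Cor_fast}$i)$ If $X=X_{s',s}$ for a fast pair, then $e^{-i(uX+\bar{u}X^{\ast})}$ is instantaneous for all $u\in\mathbb{C}$.\newline$ii)$ Every $D_{\theta}$ is instantaneous on $\HH$.
\end{corollary}

\begin{proof}
$i)$ We may assume $|\Phi|_{1}<\infty$. Put $B=uX+\bar{u}X^{\ast}$; the curve $e^{-itB}\Phi$, $0\leq t\leq1$, is bounded for $|\cdot|_{1}$. Divide $I$ into $p$ equal parts and use Lemma \ref{Lem_pulse} on each of them, with amplitude $u/|I|$. By (\ref{triangle}), $d_{I}(\Phi,e^{-iB}\Phi)=O(p^{-1/4})$ for all large $p$.

$ii)$ The commutator product formula, applied to $X+X^{\ast}$ and $i(X-X^{\ast})$, shows that $e^{it[X^{\ast},X]}$ is instantaneous for all real $t$. Take $s\in\mathcal{S}$ and $s'=s+2M_{r+1}$. For $n\in\PP'$ one has $X^{\ast}\delta_{n}=0$. If $n'$ occurs in (\ref{X}) with the root $\beta$, then $\beta$ is the only positive root whose product with $n'$ has coefficient $\pm2$ at $M_{r+1}$. Therefore
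\[
X^{\ast}X\delta_{n}=2\sum_{\beta\in R^{+},\ \beta\cdot n=\pm s}(\delta_{n}+\delta_{w_{\beta}n}).
\]
It follows that $[X^{\ast},X]$ acts on $\HH$ as multiplication by $4\nu_{s}$. Finally, $D_{\theta}$ is a strong limit of finite products of the operators $e^{i\theta_{s}\nu_{s}}$.
\end{proof}

\subsection{Coupling with a reservoir}

A \emph{reservoir point} is an element of $\PP'$ of the form
\[
a=a_{0}+M_{1}\beta_{1}+\dots+M_{r}\beta_{r},\qquad a_{0}\in P.
\]
The group $G$ acts freely on the orbit $Ga$, and different reservoir points have disjoint orbits. Let $\Pi_{a}$ and $\Pi_{0}$ be the projections onto $\ell^{2}(Ga)$ and $\ell^{2}(P)$, and let $d\theta$ be the normalized Haar measure.

\begin{lemma}
\label{Lem_select}For every bounded operator $B$ on $\ell^{2}(\PP')$, one has, in the strong sense,
\[
\int e^{-i\theta\cdot\nu(a)}D_{\theta}BD_{\theta}^{-1}\,d\theta=\Pi_{a}B\Pi_{0}.
\]
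\end{lemma}

\begin{proof}
The integral retains the matrix element from $n$ to $n'$ exactly when $\nu(n')=\nu(n)+\nu(a)$. This holds if $n\in P$ and $n'\in Ga$. Conversely, $\sum_{s}\nu_{s}\leq|R^{+}|$ everywhere, with equality at $a$. Thus the relation implies $\nu(n)=0$, that is $n\in P$, and
\[
\{\beta\cdot n':\beta\in R\}=\{\beta\cdot a:\beta\in R\}.
\]
The linear map $v\rightarrow v\cdot a$ is injective on $\R^{r}$, and $R$ spans $\R^{r}$. Hence there is a linear map $g$ with $v\cdot n'=(gv)\cdot a$ for all $v$, and $g(R)=R$. So $g\in G$ and $n'=g^{-1}a$.
\end{proof}

For a line $\lambda$ of direction $\beta$, set
\[
\xi_{\lambda}(t)=\sum_{n\in\lambda}e^{i(\beta\cdot n)^{2}t/2}\delta_{n}=e^{-iE_{\lambda}t}e^{itH_{0}}\gamma^{\ast}\delta_{\lambda}\in\ell^{\infty}(P),\qquad\xi_{\lambda}(I)=\int_{I}\xi_{\lambda}(t)\,dt\in\ell^{1}(P),
\]
the integral being taken coefficientwise. If $a$ is a reservoir point in the same class as $\lambda$, define
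\begin{equation}
L_{\lambda,a}(I)f=\sum_{g\in G}f_{ga}\,\xi_{g\lambda}(I). \label{L}
\end{equation}
This operator commutes with $G$, and so preserves $\HH$. The next result shows that the scalar control can couple the lines to the reservoir independently of one another, up to symmetry.

\begin{proposition}
\label{Prop_coupling}Let $L(I)=\sum u_{\lambda,a}L_{\lambda,a}(I)$, where the sum runs over a fixed finite set of pairs and the coefficients lie in a fixed bounded subset of $\mathbb{C}$. There is a constant $C'$ such that, for all sufficiently short intervals $I$ and all $\Phi:F\rightarrow\HH$,
\begin{equation}
d_{I}\big(\Phi,\Phi-i(L(I)+L(I)^{\ast})\Phi\big)\leq C'|I|^{5/4}|\Phi|_{1}. \label{coupling}
\end{equation}
\end{proposition}

\begin{proof}
By convexity it is enough to treat one pair $(\lambda,a)$. Since $R$ is irreducible, we can number the simple roots so that each $\beta_{j}$, $j\geq2$, is non-orthogonal to an earlier one. This numbering is fixed once and for all. Replacing $\lambda$ with $w\lambda$, $w\in W$, does not change (\ref{L}) on $\HH$. We may therefore assume that $\lambda=n^{0}+\Z\beta_{1}$.

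$1)$ Write $a_{0}-n^{0}=\sum m_{j}\beta_{j}$ with $m_{j}\in\Z$, and set
\[
n^{j}=n^{j-1}+(M_{j}+m_{j})\beta_{j},\qquad s_{j}=\beta_{j}\cdot n^{j-1},\qquad s_{j}'=\beta_{j}\cdot n^{j}.
\]
Then $n^{r}=a$. For $j\geq2$, our numbering makes $s_{j}$ nonconstant, so $(s_{j}',s_{j})$ is a fast pair. Put $X_{j}=X_{s_{j}',s_{j}}$ and $A=A_{s_{1}'}(I)$. The coefficient of $M_{j}$ shows that $\beta_{j}$ is the only positive root with $\beta\cdot n^{j}=\pm s_{j}'$. Consequently
\[
X_{j}^{\ast}\delta_{n^{j}}=\delta_{n^{j-1}}+\delta_{w_{\beta_{j}}n^{j-1}}\quad(j\geq2),\qquad A^{\ast}\delta_{n^{1}}=\xi_{\lambda}(I).
\]
All these operators commute with $G$. After projection onto the $W$-invariant vectors, $A^{\ast}X_{2}^{\ast}\cdots X_{r}^{\ast}\delta_{ga}$ thus coincides with $2^{r-1}\xi_{g\lambda}(I)$. Taking adjoints,
\begin{equation}
\Pi_{a}X_{r}\cdots X_{2}A\,\Pi_{0}=2^{r-1}L_{\lambda,a}(I)^{\ast}\qquad\text{on }\HH. \label{ladder}
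\end{equation}

$2)$ We express $X_{r}\cdots X_{2}$ as an average of instantaneous operators. Let $B$ be $X_{j}+X_{j}^{\ast}$ or $i(X_{j}-X_{j}^{\ast})$. By the spectral theorem, $B=\int\phi(t)e^{-itB}dt$ for a Schwartz function $\phi$.

The norm of $e^{-itB}$ in $\ell^{1}$ grows at most polynomially. Indeed, truncate the exponential series at an order $p$ equal to a large multiple of $1+|t|$, so that the remainder has norm at most $1$ in $\ell^{1}$. The truncated series maps $\delta_{n}$ to a vector of $\ell^{2}$ norm at most $2$. The size of its support is polynomial in $p$, because $B$ only involves the finitely many displacements $\frac{1}{2}(s_{j}'\pm s_{j})\beta$, $\beta\in R$.

Multiplying these representations and normalizing the resulting complex measure, we obtain
\begin{equation}
X_{r}\cdots X_{2}=\mathbb{E}[zY],\qquad\mathbb{E}\Vert Y^{-1}\Vert_{\ell^{1}\rightarrow\ell^{1}}<\infty. \label{random}
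\end{equation}
Here $z$ is a bounded complex random variable and $Y$ is a random product of operators $e^{-itB}$. Both $Y$ and $Y^{-1}$ are instantaneous and preserve $\ell^{2}(\PP')$ and $\HH$. They act as the identity on $\ell^{2}(P)$, where $X_{j}$ and $X_{j}^{\ast}$ vanish.

$3)$ Apply $Y^{-1}D_{\theta}^{-1}$ on an initial part of $I$, Lemma \ref{Lem_pulse} on the middle part, and $D_{\theta}Y$ on the final part. Shrinking the two outer parts, we get from (\ref{triangle})
\[
d_{I}\big(\Phi,\Phi-iD_{\theta}Y(uA+\bar{u}A^{\ast})Y^{-1}D_{\theta}^{-1}\Phi\big)\lesssim|u|^{2}|I|^{5/4}\Vert Y^{-1}\Vert_{\ell^{1}\rightarrow\ell^{1}}|\Phi|_{1}.
\]
Choose $u=2^{1-r}\bar{u}_{\lambda,a}\,z\,e^{-i\theta\cdot\nu(a)}$, and average over $\theta$ and $(z,Y)$. By Lemma \ref{Lem_select}, (\ref{random}) and (\ref{ladder}), the mean of $uD_{\theta}YAY^{-1}D_{\theta}^{-1}$ on $\HH$ is $\bar{u}_{\lambda,a}L_{\lambda,a}(I)^{\ast}$. Jensen's inequality for $d_{I}(\Phi,\cdot)$ gives (\ref{coupling}).
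\end{proof}

\subsection{The attainable states}

From now on, $F$ carries a unitary representation of $\cG$, which we also regard as a representation of $\Gamma$. A \emph{relaxed trajectory} on $I$ is a weakly continuous family of equivariant linear maps $\Psi(t):F\rightarrow L^{2}(\Omega)$ such that $\Vert\Psi(t)\Vert\leq1$ and
\begin{equation}
\frac{d}{dt}(\varphi,\Psi(t)f)=i(\Delta\varphi,\Psi(t)f),\qquad\varphi\in C_{c}^{\infty}(\Omega),\ f\in F. \label{relaxed}
\end{equation}
This is the free equation in $\Omega$, with no boundary condition. Such trajectories can be concatenated. Recall that the weak topology on the contractions from $F$ to $L^{2}(\Omega)$ is compact and metrizable.

\begin{theorem}
\label{Th_relax}Let $I=[t_{1},t_{2}]$ and let $\Psi_{1}:F\rightarrow L^{2}(\Omega)$ be an equivariant isometry. The weak closure of $\{U_{\alpha}(t_{2},t_{1})\Psi_{1}:\alpha\text{ a step function}\}$ is the set of final values of the relaxed trajectories on $I$ starting at $\Psi_{1}$.
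\end{theorem}

\begin{proof}
Each $U_{\alpha}(t,t_{1})\Psi_{1}$ is a relaxed trajectory, since $H_{\alpha}=-\Delta$ on $C_{c}^{\infty}(\Omega)$. By (\ref{relaxed}), relaxed trajectories are weakly equicontinuous, and Ascoli's theorem gives one inclusion. For the other one, fix a relaxed trajectory $\Psi$ starting at $\Psi_{1}$.

$1)$ \emph{Regularization.} Let $t_{0}$ be the midpoint of $I$ and $x_{0}$ the incentre of $\Omega$. For $\kappa<1$, the function $\kappa^{r/2}\Psi(t_{0}+\kappa^{2}(t-t_{0}),x_{0}+\kappa(x-x_{0}))$ solves the free equation near $I\times\overline{\Omega}$. Convolve it with a smooth probability density of small support, radial in $x$. We obtain relaxed trajectories which are smooth up to the boundary. They converge weakly to $\Psi$ at each time as $\kappa\rightarrow1$ and the support shrinks. At $t_{1}$ the convergence is strong, because $\Psi_{1}$ is an isometry.

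For a smooth solution $\psi$, the boundary term in Green's formula is a bounded functional of the trace of the test function in $L^{2}(\partial\Omega)$. By (\ref{Robin}) and (\ref{Fourier}), this gives $i\partial_{t}\psi=H_{0}\psi-\gamma^{\ast}q$ for a unique continuous $q$ with values in the closure of $\gamma H^{1}(\Omega)$. By uniqueness, $q$ depends equivariantly on $\psi$.

Now truncate $q$ to a finite $G$-invariant set of lines $\cL_{0}$, and smooth it in time. Truncate the initial value to a finite $G$-invariant subset of $P$. By the boundedness of $\cO^{\ast}$, the solution changes by an arbitrarily small amount in $C(I;L^{2})$. Finally, multiply by a constant slightly smaller than $1$ and apply $e^{itH_{0}}$. The result is an equivariant family
\begin{equation}
\Phi(t)=\Phi(t_{1})-i\int_{t_{1}}^{t}\xi(s)p(s)\,ds,\qquad\sup_{t\in I}\Vert\Phi(t)\Vert<1, \label{Phi}
\end{equation}
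where $p(t):F\rightarrow\ell^{2}(\cL_{0})$ is smooth and equivariant, and $\xi(t)\delta_{\lambda}=\xi_{\lambda}(t)$. We can make $\Phi(t_{1})$ arbitrarily close to $e^{it_{1}H_{0}}\Psi_{1}$ in norm, and $\Phi(t_{2})$ arbitrarily close to $e^{it_{2}H_{0}}\Psi(t_{2})$ in the weak topology.

Along each line, an integration by parts bounds the coefficients of the integral in (\ref{Phi}) by a multiple of $(1+(\beta\cdot n)^{2})^{-1}$. Thus $\Phi$ is continuous for $|\cdot|_{1}$, and $\xi(s)^{\ast}\Phi(t)$ is jointly continuous in $(s,t)$. With $y(t)=\xi(t)^{\ast}\Phi(t)$, termwise differentiation gives
\begin{equation}
\frac{d}{dt}\Phi^{\ast}\Phi=ip^{\ast}y-iy^{\ast}p. \label{flux}
\end{equation}

$2)$ \emph{The missing mass is stored in the reservoir.} Let $\Xi(t):F\rightarrow F$ solve
\begin{equation}
i\dot{\Xi}=(\Xi^{\ast})^{-1}p^{\ast}y,\qquad\Xi(t_{1})=(1-\Phi(t_{1})^{\ast}\Phi(t_{1}))^{1/2}. \label{Xi}
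\end{equation}
By (\ref{flux}), $\Phi^{\ast}\Phi+\Xi^{\ast}\Xi=1$ as long as the solution exists. Hence $\Xi$ and $\Xi^{-1}$ stay bounded, and $\Xi$ exists on all of $I$. It is equivariant, by uniqueness.

Choose one reservoir point $a$ in each class. The $\Gamma$-translates of $\sum\delta_{a}$ are mutually orthogonal, so they span a regular representation of $\Gamma$. Each class contains infinitely many reservoir points. Therefore there is an equivariant isometry $\iota:F\rightarrow\ell^{2}(\mathcal{A})$, where $\mathcal{A}$ is a finite union of orbits $Ga$. Its range lies in $\HH$, since $W$ acts trivially on $F$. Set
\[
\widehat{\Phi}=\Phi+\iota\Xi,\qquad u=p\,\Xi^{-1}\iota^{\ast}.
\]
Each $\widehat{\Phi}(t)$ is an isometry from $F$ to $\HH$, and (\ref{Phi}), (\ref{Xi}) become
\begin{equation}
p=u\widehat{\Phi},\qquad i\,\iota\dot{\Xi}=u^{\ast}y. \label{closed}
\end{equation}

$3)$ \emph{Tracking.} For $I'=[t,t+\tau]\subset I$, let $L=\big(\int_{I'}\xi(s)ds\big)u(t)$. As $u(t)$ is equivariant, its matrix satisfies $u_{g\lambda,ga}=u_{\lambda,a}$, and $u_{\lambda,a}=0$ unless $\lambda$ and $a$ are in the same class. Thus $L=\sum u_{\lambda,a}(t)L_{\lambda,a}(I')$ has the form required in Proposition \ref{Prop_coupling}. By (\ref{closed}),
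\begin{align*}
\widehat{\Phi}(t+\tau)-\widehat{\Phi}(t)+i(L+L^{\ast})\widehat{\Phi}(t)= & -i\int_{I'}\xi(s)(p(s)-p(t))\,ds\\
& -i\int_{I'}\big(u(s)^{\ast}y(s)-u(t)^{\ast}\xi(s)^{\ast}\Phi(t)\big)ds.
\end{align*}
The first integral is $O(\tau^{7/4})$, by the bound on $\cO^{\ast}$. The second is $o(\tau)$ uniformly in $t$, by continuity. Hence $d_{I'}(\widehat{\Phi}(t),\widehat{\Phi}(t+\tau))=o(\tau)$ uniformly. Summing over finer and finer partitions gives $d_{I}(\widehat{\Phi}(t_{1}),\widehat{\Phi}(t_{2}))=0$.

The two endpoints have the same Hilbert--Schmidt norm. By (\ref{extreme}), there are step functions $\alpha_{k}$ such that
\[
|S_{\alpha_{k}}(I)J_{k}\widehat{\Phi}(t_{1})-J_{k}\widehat{\Phi}(t_{2})|\rightarrow0.
\]
Here $J_{k}\widehat{\Phi}(t_{2})\rightarrow\Phi(t_{2})$ weakly, while
\[
\limsup_{k}|J_{k}\widehat{\Phi}(t_{1})-e^{it_{1}H_{0}}\Psi_{1}|\leq|\Phi(t_{1})-e^{it_{1}H_{0}}\Psi_{1}|+|\Xi(t_{1})|.
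\]
Both terms are arbitrarily small, by step $1)$ and (\ref{Xi}). Thus every weak neighbourhood of $\Psi(t_{2})$ contains some $U_{\alpha}(t_{2},t_{1})\Psi_{1}$.
\end{proof}

\section{\label{Sec_control}Stability and global controllability}

We now construct relaxed trajectories with prescribed endpoints, estimate the time they require, and pass from weak approximation to exact controllability.

\subsection{The linear problem}

Let $Z(t)=1_{\Omega}e^{it\Delta}1_{\Omega}$ be the compression to $L^{2}(\Omega)$ of the free group of $\R^{r}$. It is strongly continuous, commutes with $\cG$ and produces solutions of (\ref{relaxed}). For $t\neq0$ it is a Hilbert--Schmidt operator, and
\begin{equation}
\Vert Z(t)\Vert\leq|\Omega|(4\pi|t|)^{-r/2},\qquad\Vert Z(t)\Vert<1. \label{Z}
\end{equation}
Indeed, the norm is attained by compactness, and a nonzero real analytic function $e^{it\Delta}1_{\Omega}f$ cannot be supported in $\overline{\Omega}$.

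\begin{lemma}
\label{Lem_interp}Let $\tau>0$ and let $E_{0},E_{1}:F\rightarrow L^{2}(\Omega)$ be equivariant. There is a norm continuous equivariant solution $E(t)$ of (\ref{relaxed}) with $E(0)=E_{0}$, $E(\tau)=E_{1}$ and
\[
\sup_{t}\Vert E(t)\Vert\leq\frac{\Vert E_{0}\Vert+\Vert E_{1}\Vert}{1-\Vert Z(\tau)\Vert}.
\]
\end{lemma}

\begin{proof}
Take $E(t)=Z(t)B_{0}+Z(t-\tau)B_{1}$. The system $B_{0}+Z(\tau)^{\ast}B_{1}=E_{0}$, $Z(\tau)B_{0}+B_{1}=E_{1}$ is solved by a Neumann series in the norm $\Vert B_{0}\Vert+\Vert B_{1}\Vert$.
\end{proof}

The logarithm in Theorem \ref{Th} comes from the next estimate. A state may have only a small probability of leaving $\Omega$ through a given face, but there are many faces.

\begin{lemma}
\label{Lem_Z}There is an absolute constant $C_{1}$ such that $\Vert Z(t)\Vert<1/3$ for all $t\geq C_{1}/(r^{2}\log r)$.
\end{lemma}

\begin{proof}
$1)$ We begin in dimension one. Let $b,t>0$ and $\eta=e^{-C_{0}(1+b^{2}/t)}$, where $C_{0}\geq5$ is a large absolute constant. We claim that every unit vector $f\in L^{2}(\R)$ supported in $[0,\infty)$ satisfies, with $f_{t}=e^{it\partial_{y}^{2}}f$, at least one of
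\begin{equation}
\int_{b}^{\infty}|f|^{2}\geq\frac{1}{100},\qquad\int_{b}^{\infty}|f_{t}|^{2}\geq\frac{1}{100},\qquad\int_{-\infty}^{0}|f_{t}|^{2}\geq\eta. \label{three}
\end{equation}
Let $g$ be the unitary Fourier transform of $e^{iy^{2}/4t}f$. It belongs to the Hardy space of the lower half-plane, and $|f_{t}(y)|=(2t)^{-1/2}|g(y/2t)|$. Suppose that the three inequalities fail, and put $v=1/(10b)$. Then
\[
\Vert g-g(\cdot-iv)\Vert=\Vert(1-e^{-vy})f\Vert\leq\frac{1}{5},\qquad\text{hence}\qquad\int_{0}^{b/2t}|g(\zeta-iv)|^{2}d\zeta\geq\frac{1}{4}.
\]
An imaginary power of $\zeta$ gives a bounded analytic function $h$ with $|h(\zeta)|^{2}=\eta^{-|\arg\zeta|/\pi}$, $-\pi<\arg\zeta<0$. The boundary values show that the squared Hardy norm of $gh$ is at most $2$. On the segment above, $|\arg(\zeta-iv)|\geq\arctan(t/5b^{2})$. We obtain
\[
C_{0}(1+b^{2}/t)\arctan(t/5b^{2})\leq\pi\log8.
\]
For large $C_{0}$ this is false for all $b,t$, which proves the claim.

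Let $w=1_{[0,b]}+\sqrt{1-\eta}\,1_{(b,\infty)}$. In each of the cases (\ref{three}), $\Vert wf_{t}\Vert^{2}\leq(1+\eta/100)^{-1}\Vert f/w\Vert_{L^{2}(0,\infty)}^{2}$. Therefore
\begin{equation}
\Vert w\,e^{it\partial_{y}^{2}}w\Vert\leq e^{-\eta/400}. \label{weight}
\end{equation}

$2)$ The Dynkin diagram is a tree, so it contains $p\geq r/2$ mutually orthogonal simple roots. The corresponding functions $y_{j}=\beta_{j}\cdot x/\sqrt{2}$ are part of an orthonormal system of coordinates. On $\Omega$ they are positive and, by the inequality for the highest root, their sum is less than $\sqrt{2}\pi<5$. At most $5/b$ of them exceed $b$, whence
\[
1_{\Omega}\leq e^{5\eta/b}\prod_{j}w(y_{j}).
\]
The free group is a tensor product in these coordinates. With $b=8000/p$, (\ref{weight}) gives
\[
\Vert Z(t)\Vert\leq\exp\Big(\frac{10\eta}{b}-\frac{p\eta}{400}\Big)=e^{-p\eta/800}.
\]
If $C_{1}$ is large and $t\geq C_{1}/(r^{2}\log r)$, then $\eta\geq e^{-C_{0}}r^{-1/2}$. This proves the lemma for $r$ larger than an absolute constant. The remaining root systems are finite in number; they are covered by (\ref{Z}) after increasing $C_{1}$.
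\end{proof}

\subsection{Stability for short times}

\begin{proposition}
\label{Prop_stab}Point $2)$ of Theorem \ref{Th} holds for a sufficiently small absolute constant $c$.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. The point $x_{0}=\frac{\pi}{N-1}(0,1,\dots,N-1)$ is at distance $d=\pi/(\sqrt{2}(N-1))$ from the $N+1$ faces of $\Omega$. For $N\neq4$, put $x_{\ast}=x_{0}+\frac{d}{4}e_{1}+\frac{d}{8}e_{N}$. Since $\cG$ fixes $x_{0}$ and acts on the plane of $e_{1},e_{N}$ by the eight signed permutations, $|gx_{\ast}-x_{\ast}|\geq d/8$ for $g\neq1$. For $N=4$, take any $x_{\ast}\in\Omega$ with trivial stabilizer.

Let $\Omega_{\ast}$ be the set of points of $\Omega$ closer to $x_{\ast}$ than to the rest of its orbit. Its images under $\cG$ are disjoint. It is bounded by at most $N+24$ hyperplanes, each at distance at least $\rho=c_{0}/N$ from $x_{\ast}$, for some $c_{0}>0$. Multiplying one cutoff for each hyperplane, we get $\chi\in C_{c}^{\infty}(\Omega_{\ast})$ with $0\leq\chi\leq1$, $|\nabla\chi|\lesssim N/\rho$ and $|\Delta\chi|\lesssim N^{2}/\rho^{2}$. It equals $1$ at the points of $\Omega_{\ast}$ at distance at least $\rho/2$ from all these hyperplanes.

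Let $T=c/(N^{2}\log N)\leq\rho^{2}$, and let $\mathsf{g}$ be the normalized free solution proportional to
\[
(T+it)^{-N/2}\exp\Big(-\frac{|x-x_{\ast}|^{2}}{4(T+it)}\Big).
\]
For $0\leq t\leq T$, the Gaussian density $|\mathsf{g}|^{2}$ has variance at most $2T$ in each direction. The set $\{\chi\neq1\}$ thus has probability at most $\varepsilon=(N+24)e^{-\rho^{2}/16T}$; we take $c$ so small that $\varepsilon\leq1/2$. By the Cauchy--Schwarz inequality and the fourth moment of the Gaussian, the $L^{2}$ norm of $\nabla\mathsf{g}$ on this set is $\lesssim(N/T)^{1/2}\varepsilon^{1/4}$.

The function $\varphi(t)=\chi\mathsf{g}(t)$ lies in the domain of every $H_{\alpha}$. For $t\leq T$, Duhamel's formula gives
\[
\Vert U_{\alpha}(t,0)\varphi(0)-\varphi(t)\Vert\leq\int_{0}^{T}\Vert2\nabla\chi\cdot\nabla\mathsf{g}+\mathsf{g}\Delta\chi\Vert\,ds\lesssim N^{2}\varepsilon^{1/4}\lesssim N^{9/4-c_{0}^{2}/(64c)}.
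\]
This tends to $0$ with $c$, uniformly in $N\geq3$ and in $\alpha$. The same then holds for $\Vert(U_{\alpha}(t,0)-e^{-itH_{0}})\varphi(0)\Vert$.

The projection $\Pi$ onto a sector is a nonzero projection in the group algebra of $\cG$, and commutes with the propagators. The translates of $\varphi(0)$ are orthogonal, so $\Vert\Pi\varphi(0)\Vert^{2}\geq\Vert\varphi(0)\Vert^{2}/|\cG|\geq1/48$. Take $\psi=\Pi\varphi(0)/\Vert\Pi\varphi(0)\Vert$.
\end{proof}

\subsection{Global controllability}

\begin{proposition}
\label{Prop_exact}Let $\Psi$ be a norm continuous relaxed trajectory on $[0,T]$. Assume that $\Psi(0)$ and $\Psi(T)$ are isometries, and that $\Vert\Psi(t)\Vert<1$ for $0<t<T$. Then there is an admissible control such that $U_{\alpha}(t,0)\Psi(0)\rightarrow\Psi(T)$ in norm as $t\uparrow T$.
\end{proposition}

\begin{proof}
Fix $0<t_{1}<t_{2}<\dots$ with $t_{k}\uparrow T$. We claim that $\Psi(t_{k})$ has a weak neighbourhood $\mathcal{N}_{k}$, in the set of equivariant contractions, each point of which is joined to $\Psi(t_{k+1})$ by a relaxed trajectory on $[t_{k},t_{k+1}]$.

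Put $\tau=(t_{k+1}-t_{k})/2$ and
\[
\varepsilon=(1-\Vert Z(\tau)\Vert)\Big(1-\max_{[t_{k},t_{k+1}]}\Vert\Psi\Vert\Big)>0.
\]
For a sufficiently small $h\in(0,\tau)$, the condition
\begin{equation}
\Vert Z(h)\Psi'-\Psi(t_{k}+h)\Vert<\varepsilon\label{nbhd}
\end{equation}
holds at $\Psi'=\Psi(t_{k})$. As $Z(h)$ is compact, it defines a weak neighbourhood $\mathcal{N}_{k}$. Given $\Psi'\in\mathcal{N}_{k}$, follow $Z(t-t_{k})\Psi'$ until $t_{k}+h$. Then follow $\Psi+E$, where $E$ takes the difference in (\ref{nbhd}) to zero in time $\tau$, as in Lemma \ref{Lem_interp}, and vanishes afterwards. The choice of $\varepsilon$ gives $\Vert\Psi+E\Vert\leq1$, which proves the claim.

Shrink the $\mathcal{N}_{k}$ so that their diameters, in a metric for the weak topology, tend to zero. Theorem \ref{Th_relax} gives a step control on $[0,t_{1}]$ taking $\Psi(0)$ into $\mathcal{N}_{1}$. By the claim, it also gives a step control on $[t_{k},t_{k+1}]$ taking any given isometry of $\mathcal{N}_{k}$ into $\mathcal{N}_{k+1}$. Concatenation produces an admissible control with $U_{\alpha}(t_{k},0)\Psi(0)\rightarrow\Psi(T)$ weakly. By the weak equicontinuity in (\ref{relaxed}), this convergence holds as $t\uparrow T$. It holds in norm, because all these maps and their limit are isometries.
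\end{proof}

\begin{theorem}
[Global controllability]\label{Th_global}Let $R$ be an irreducible root system of rank $r\geq2$ with $|\beta|^{2}=2$ for all roots, and let $T\geq3C_{1}/(r^{2}\log r)$. For every unitary $V$ on $L^{2}(\Omega)$ commuting with $\cG$ and every finite dimensional subspace $F\subset L^{2}(\Omega)$, there is an admissible control such that $U_{\alpha}(t,0)f\rightarrow Vf$ in $L^{2}(\Omega)$ as $t\uparrow T$, for all $f\in F$.
\end{theorem}

\begin{proof}
We may enlarge $F$ to make it $\cG$-invariant. Let $\tau=T/3$, so that $\kappa=\Vert Z(\tau)\Vert<1/3$ by Lemma \ref{Lem_Z}. Set $\Psi(t)=Z(t)|_{F}$ on $[0,\tau]$ and $\Psi(t)=Z(t-T)V|_{F}$ on $[2\tau,T]$. Lemma \ref{Lem_interp} joins the two pieces by a solution of norm at most $2\kappa/(1-\kappa)<1$. By (\ref{Z}), Proposition \ref{Prop_exact} applies.
\end{proof}

Theorem \ref{Th_relax}, applied to the same trajectory, shows that any prescribed accuracy at time $T$ is attained by a control with finitely many jumps. If the time is free, its values can be prescribed as well.

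\begin{corollary}
\label{Cor_two}Let $R$ be as in Theorem \ref{Th_global} and let $\alpha_{1}\neq\alpha_{2}$ be real. The finite products of $e^{-itH_{\alpha_{1}}}$ and $e^{-itH_{\alpha_{2}}}$, $t\geq0$, are strongly dense in the group of unitary operators on $L^{2}(\Omega)$ commuting with $\cG$.
\end{corollary}

\begin{proof}
Let $\mathcal{U}$ be the strong closure of these products in the unitary group; it is closed under multiplication. Let $\mathcal{V}$ be the set of $a\in\R$ with $e^{-itH_{a}}\in\mathcal{U}$ for all $t\geq0$. Since $H_{a}$ has discrete spectrum, $e^{-it_{k}H_{a}}\rightarrow1$ strongly along a sequence $t_{k}\rightarrow\infty$ (e.g. Lemma 1 in \cite{Lon}). For $a\in\mathcal{V}$, negative times are therefore allowed too.

Let $a,a'\in\mathcal{V}$ and $0\leq p\leq1$. In what follows, the constants depend on $a$ and $a'$. On $I=[0,\tau]$ put $S_{a}=e^{i\tau H_{0}}e^{-i\tau H_{a}}$ and $B=\cO^{\ast}\cO$. For $\Vert f\Vert_{H^{1}}\leq1$, Lemma \ref{Lem_charge} and (\ref{O_smooth}) give
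\[
\Vert S_{a}-1\Vert=O(\tau^{1/2}),\qquad Bf=O(\tau^{3/4}),\qquad S_{a}f=f-iaBf+O(\tau^{5/4}).
\]
It follows that $S_{a}S_{a'}^{-1}S_{a}f=f-i(2a-a')Bf+O(\tau^{5/4})$, and hence
\begin{align*}
e^{-i\tau H_{a}}e^{i\tau H_{a'}}e^{-i\tau H_{a}}f & =e^{-i\tau H_{2a-a'}}f+O(\tau^{5/4}),\\
\big(pe^{-i\tau H_{a}}+(1-p)e^{-i\tau H_{a'}}\big)f & =e^{-i\tau H_{pa+(1-p)a'}}f+O(\tau^{5/4}).
\end{align*}
The operators on the left are contractions, and the groups on the right are uniformly bounded in $H^{1}$. By a telescopic sum, the $k$-th powers of the former, with $\tau=t/k$, converge strongly to the latter at time $t$. The first line gives $2a-a'\in\mathcal{V}$. The second, with (\ref{extreme}) applied to finite families of vectors, shows that $\mathcal{V}$ is convex. Thus $\mathcal{V}=\R$, and $\mathcal{U}$ contains the propagators of all step functions. Theorem \ref{Th_global} completes the proof.
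\end{proof}

In particular, for $N\geq3$, a bounded operator on $\cH_{N}$ which is conserved for two different values of the coupling is a linear combination of the projections onto the sectors.

\begin{remark}
Consider $N\geq3$ bosons on the circle $\R/2\pi\Z$, with total momentum $p$. Projection onto the hyperplane $\sum x_{j}=0$ identifies $\{n\in\Z^{N}:\sum n_{j}=p\}$ with a class of $P/Q$ for $R=A_{N-1}$, and the Hamiltonian with $H_{\alpha}+p^{2}/N$. Here $G/W=\{\pm1\}$, and $-1$ preserves the class exactly when $N$ divides $2p$. Points $1)$ and $3)$ of Theorem \ref{Th} therefore hold, with a suitable absolute constant $C$, in each space of fixed total momentum. This space consists of two sectors if $N$ divides $2p$, and of one sector otherwise.
\end{remark}

\end{document}
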